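# AVERAGE SENSITIVITY VERSUS MODEL SIZE IN AGNOSTIC LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Small models are easy to inspect, whereas large ensembles make predictions that hardly react to a change in the training data. We determine the worst-case trade-off between these two properties in agnostic binary classification, up to logarithmic factors. We measure size by the VC dimension $M$ of the family of output models. We measure stability by average sensitivity, the fraction of test predictions that change when a random one of $n$ training points is deleted. For every benchmark class of $2^d$ classifiers, $n\ge 10d/\epsilon^2$, and $16d\le M\le d^2$, we give a possibly inefficient learner of size $M$ with expected excess error at most $\epsilon$ and average sensitivity $O(d^{3/2}/(\epsilon n\sqrt M))$. Our main result is that, for large $d$ and small $\epsilon$, this is optimal within a factor $O(\log^4(M/d))$ when the benchmark consists of decision stumps on $2^{d-1}$ features. The lower bound holds for every architecture and every sample size. Thus, in the worst case, the stability guarantee of bagging requires a nearly quadratic increase in model size, and a quadratic increase suffices.

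## 1 INTRODUCTION

A model used for decision making should be accurate, small enough to be understood, and stable when a few training points are withdrawn. Hara & Yoshida (2023) put forward stability as the third requirement for decision trees, next to accuracy and interpretability, and designed tree learners with low *average sensitivity*. They closed with two questions. The first asks for lower bounds on the trade-off between sensitivity and accuracy. The second asks what happens when models are compared by their predictions, so that forests and neural networks can be studied alongside trees.

Comparing predictions puts all models on one scale, and this raises a more basic question: *does a stable model have to be large?* Suppose that we want excess error $\epsilon$ relative to a class of $2^d$ classifiers. We can select one of them with sensitivity $O(d/(\epsilon n))$. Bagging (Breiman, 1996) improves this to $O(\sqrt d/(\epsilon n))$, but it replaces the single classifier by a huge ensemble. One might hope to keep the improvement while compressing the ensemble into a small tree, a small network, or some other short description.

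We show that this is impossible in general, and we quantify what each increase in size buys. For $16d\le M\le d^2$, the optimal sensitivity of models of VC dimension $M$, in the worst case over benchmark classes, is

$$\frac{d^{3/2}}{\epsilon n\sqrt M}$$

up to a factor $O(\log^4(M/d))$. Here $d$ is large, $\epsilon$ is below an absolute constant, and $n\ge10d/\epsilon^2$. For $M\ge d^2$, it remains at $\sqrt d/(\epsilon n)$ up to a factor $O(\log(M/\epsilon))$.

The upper bound uses a vote of $t=\Theta(M/d)$ classifiers whose weights move continuously with the data. In particular, $d$ voters attain the guarantee of bagging with infinitely many bags, however large $n$ is. With logarithmic losses, the construction extends to benchmarks of VC dimension $d$.

The lower bound assumes nothing about the output models except their VC dimension. The hard benchmark is the class of decision stumps on $2^{d-1}$ Boolean features. This is the universal case, because any class of $2^{d-1}$ classifiers becomes a class of stumps once their outputs are regarded as features.

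## 2 RELATED WORK

**Average Sensitivity** The notion is due to Varma & Yoshida (2021). Hara & Yoshida (2023) select a rule from a set $\Omega$ with average sensitivity $O(\log|\Omega|/(\epsilon n))$ and build trees recursively. Fleming & Yoshida (2026) and Yoshida & Zhang (2026) prove sensitivity lower bounds for constraint satisfaction, where the output must be an assignment. Our learners may choose their own representation.

**Stable Prediction** Our measure is a randomized form of hypothesis stability (Devroye & Wagner, 1979; Bousquet & Elisseeff, 2002). Dagan & Feldman (2020) obtain the rate $d/(\epsilon n)$, optimal up to logarithms, when both the changed point and the test point are worst-case. Chakraborty et al. (2026) study minimax estimation under stability constraints. These works do not constrain model size.

**Bagging** Soloff et al. (2024a;b) prove that averaging over all bags stabilizes any bounded learner; see also Barber & Samworth (2026). Bags of size $\Theta(d/\epsilon^2)$ give the rate $\sqrt d/(\epsilon n)$ above. Their bound for $t$ bags has an additional term of order $1/\sqrt t$, so it reaches this rate only at $t\approx\epsilon^2n^2/d$. We use their inequality and reach it at $t=d$.

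**Size and Robustness** The closest qualitative predecessor is Xu et al. (2012), who show that algorithms that discard redundant features are not uniformly stable. We allow randomization and arbitrary architectures, and obtain nearly matching rates. Bubeck & Sellke (2021) and von Berg et al. (2026) show that robust interpolation needs overparameterization. They perturb the test input, whereas we perturb the training data.

**Techniques** Our algorithm combines the exponential mechanism (McSherry & Talwar, 2007), Maurey's sampling argument (Pisier, 1981), and sampling by a random race (Duffield et al., 2007; Li & El Gamal, 2018). The lower bound uses the integration by parts behind fingerprinting and score attacks (Bun et al., 2014; Cai et al., 2023). The principle that short advice locates only a few special entries of a random table is familiar from presampling (Unruh, 2007).

## 3 PRELIMINARIES

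### 3.1 ACCURACY AND SIZE

A *classifier* is a function $f:\mathcal X\to\{-1,1\}$. For a distribution $\mathcal D$ on $\mathcal X\times\{-1,1\}$, let

$$\mathrm{err}_{\mathcal D}(f)=\Pr_{\mathcal D}[f(x)\ne y],\qquad d_{\mathcal D}(f,f')=\Pr_{\mathcal D}[f(x)\ne f'(x)].$$

We write $d_P$ for the same distance under a distribution $P$ on $\mathcal X$. For training data $\mathcal L$, let $s(f,\mathcal L)$ be the number of points that $f$ labels correctly.

Fix a sample size $n$. A randomized algorithm $A$ is *$\epsilon$-accurate* for a class $\mathcal H$ if, for every $\mathcal D$,

$$\mathbf E_{\mathcal L\sim\mathcal D^n,\,A}[\mathrm{err}_{\mathcal D}(A(\mathcal L))]\le\inf_{h\in\mathcal H}\mathrm{err}_{\mathcal D}(h)+\epsilon .$$

It has *size* at most $M$ if all its outputs on $n$ points lie in one family $\mathcal F$ of VC dimension at most $M$. The family does not depend on the data or the random bits, and it need not be related to $\mathcal H$. For example, models stored in $M$ bits have size at most $M$, whatever the decoding procedure is. For infinite classes we make the usual measurability assumptions.

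### 3.2 AVERAGE SENSITIVITY

Let $\mathcal L^{(i)}$ be $\mathcal L$ without its $i$th point. The earth mover's distance $d_{\mathrm{EM}}$ between two random classifiers is the infimum of $\mathbf E\,d_{\mathcal D}(f,f')$ over their couplings. The *average sensitivity* of $A$ under $\mathcal D$ is

$$\mathrm{sens}_{\mathcal D}(A)=\mathbf E_{\mathcal L\sim\mathcal D^n}\left[\frac1n\sum_{i=1}^n d_{\mathrm{EM}}\big(A(\mathcal L),A(\mathcal L^{(i)})\big)\right].\tag{1}$$

Our lower bounds concern (1). Our main upper bound controls a stronger quantity. Let $A_\zeta$ denote $A$ with its random bits fixed to $\zeta$, and consider

$$\frac1n\sum_{i=1}^n\Pr_\zeta\left[A_\zeta(\mathcal L)(x)\ne A_\zeta(\mathcal L^{(i)})(x)\right].\tag{2}$$

A bound on (2) for all $\mathcal L$ and $x$ implies the same bound on (1) for all $\mathcal D$.

## 4 ENSEMBLE CONSTRUCTION

A *$t$-vote* over $\mathcal H$ predicts $1$ exactly when a weighted sum of $t$ members of $\mathcal H$ reaches a threshold. We first show that small votes can be stable.

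**Theorem 4.1.** *Let $|\mathcal H|\le2^d$ with $d\ge1$, let $\epsilon\in(0,1)$ and $n\ge10d/\epsilon^2$, and let $t\ge2$ be an integer. There is a possibly inefficient $\epsilon$-accurate algorithm for $\mathcal H$ that outputs a $t$-vote and has size at most $8td$. For every $\mathcal L$ of size $n$ and every $x$, its sensitivity (2) is*

$$O\left(\frac{d}{\epsilon n\sqrt t}+\frac{\sqrt d}{\epsilon n}\right).$$

---

**Algorithm 1:**

1 **Procedure** SPARSEVOTE($\nu,t$)

2 &emsp; Using the random bits, attach an independent unit-rate Poisson process on $(0,\infty)$ to each $h$, and draw $U$ uniformly from $[-1,1]$;

3 &emsp; Divide the points of each $h$ by $\nu(h)$. Let $T_1<\dots<T_{t+1}$ be the smallest resulting values, and let $h_1,\dots,h_{t+1}$ be their owners;

4 &emsp; Set $w_k=\ln(T_{t+1}/T_k)$ and $\widehat F_\nu=\sum_{k\le t}w_kh_k\big/\sum_{k\le t}w_k$;

5 &emsp; **return** the classifier that predicts $1$ exactly when $\widehat F_\nu(x)\ge U$.

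6 **Procedure** STABLEVOTE($\mathcal L,t,\epsilon$)

7 &emsp; Set $m=\lceil4d/\epsilon^2\rceil$ and $\lambda=2d/(\epsilon m)$;

8 &emsp; For each bag $\mathcal B$ of $m$ points of $\mathcal L$ with distinct indices, let $\gamma_{\mathcal B}(h)\propto\exp(\lambda\,s(h,\mathcal B))$;

9 &emsp; Let $\nu_{\mathcal L}$ be the average of the distributions $\gamma_{\mathcal B}$;

10 &emsp; **return** SPARSEVOTE($\nu_{\mathcal L},t$).

---

The algorithm is STABLEVOTE. A deletion changes every probability $\nu_{\mathcal L}(h)$ by a relative amount $O(d/(\epsilon n))$. A voter enters or leaves only when its weight is zero, so the vote never jumps. Instead, all $t$ weights move slightly, and their effects cancel down to a factor $1/\sqrt t$. What remains is the movement of the mean prediction, which bagging controls.

The construction also covers infinite benchmarks, such as trees of bounded depth with real thresholds.

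**Theorem 4.2.** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Let $\epsilon\in(0,1)$, let $t\ge2$ be an integer, and put $\tilde d=d\log(2/\epsilon)$. If $n\ge C\tilde d/\epsilon^2$ for an absolute constant $C$, there is a possibly inefficient $\epsilon$-accurate algorithm of size $O(td\log t)$ whose sensitivity (1) is $O(\tilde d/(\epsilon n\sqrt t)+\tilde d^{1/2}/(\epsilon n))$ for every $\mathcal D$.*

Both theorems are proved in Appendix A.

## 5 LOWER BOUNDS FOR ARBITRARY MODELS

Let $p=2^{d-1}$ and $\mathcal X=\{-1,1\}^p$. Let $\mathcal H_d$ consist of the $2^d$ stumps $x\mapsto\pm x_j$. The following is our main theorem.

**Theorem 5.1.** *There are absolute constants $c,\epsilon_0,d_0>0$ with the following property. Let $d\ge d_0$ be an integer, $0<\epsilon\le\epsilon_0$, $n\ge1$, and $2\le t\le d$. If $A$ is $\epsilon$-accurate for $\mathcal H_d$ and has size at most $td$, then some distribution $\mathcal D$ satisfies*

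$$\mathrm{sens}_{\mathcal D}(A)\ge\frac{c\,d}{\epsilon n\sqrt t\,\log^4t}.$$

A simpler argument shows that little is gained beyond size $d^2$.

**Theorem 5.2.** *Let $d,\epsilon,n$ be as in Theorem 5.1, and let $M\ge d$. If $A$ is $\epsilon$-accurate for $\mathcal H_d$ and has size at most $M$, then some $\mathcal D$ satisfies $\mathrm{sens}_{\mathcal D}(A)\ge c\sqrt d/(\epsilon n\log(M/\epsilon))$.*

Together with Theorem 4.1 for $t=\lfloor M/(8d)\rfloor$, these give the trade-off stated in Section 1. In particular, sensitivity $O(\sqrt d/(\epsilon n))$ on $\mathcal H_d$ requires size $\Omega(d^2/\log^8d)$, although accuracy alone needs only size $d$. This also limits distillation, since an ensemble learner followed by an accuracy-preserving compression step is itself an accurate learner.

For a concrete example, weighted forests with $s$ nodes in total have VC dimension $O(s\log p)$, by the counting argument in Section A.2. For $s$ up to a small constant times $\log p$, their sensitivity is therefore $\Omega(\log p/(\epsilon n\sqrt s\log^4(2s)))$.

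### 5.1 THE HARD DISTRIBUTION

The construction has two parameters, an odd integer $q$ and an integer $N$. Set

$$\eta=160\epsilon\le\tfrac1{12},\qquad r=\left\lfloor\frac{d-5}{\log_2(\pi\sqrt q)}\right\rfloor,\qquad \ell(y)=ye^{-y^2/2}.$$

Note that $|\ell|,|\ell'|\le1$. On the torus $\Theta=(\mathbb R/2\pi\mathbb Z)^r$, let $\iota(a)=r^{-1/2}(\cos a_k,\sin a_k)_{k\le r}$ and

$$\rho(a,\theta)=\langle\iota(a),\iota(\theta)\rangle=\frac1r\sum_{k=1}^r\cos(a_k-\theta_k).$$

A *field* is a random function $G(a)=\langle\Gamma,\iota(a)^{\otimes q}\rangle$, where $\Gamma$ has independent standard normal entries. Its covariance is $\rho^q$. Hence $G(\theta)$ is standard normal and $\nabla G(\theta)\sim\mathcal N(0,(q/r)I)$.

For $\varphi\in(\mathbb R/2\pi\mathbb Z)^p$, let $P_\varphi$ be the product distribution on $\mathcal X$ with $\mathbf E\,x_j=\frac12\sin\varphi_j$. We draw $\mathcal D$ as follows.

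1. Draw $\theta,a_1,\dots,a_p\in\Theta$ and $u_1,\dots,u_p\in\mathbb R/2\pi\mathbb Z$ uniformly and independently. Write $\rho_j=\rho(a_j,\theta)$ and $\varphi(G)=(G(a_j)+u_j)_{j\le p}$.
2. Draw independent fields $G_1,\dots,G_N$. Put $\varphi^i=\varphi(G_i)$ and $\mu_i=\eta\,\ell(G_i(\theta))$.
3. Draw $g_1,\dots,g_N\in[-\frac12,\frac12]$ independently, where $g_i$ has density $1+12\mu_ig$. This density lies in $[\frac12,\frac32]$ and has mean $\mu_i$.
4. To sample from $\mathcal D$, choose $i\in[N]$ uniformly, draw $x\sim P_{\varphi^i}$, and independently draw $y\in\{-1,1\}$ with mean $g_i$.

To see the idea, regard feature $j$ as a noisy sensor at a hidden location $a_j$, and the label as a reading at $\theta$. An accurate model must use sensors near $\theta$. They are exponentially rare, so naming one costs about $r$ bits, and a model of size $td$ can use only about $t$ of them. Their noise then survives in the prediction with magnitude about $1/\sqrt t$. This noise reveals which sensors were used. The choice of sensors must follow $\theta$ in all $r$ directions, which forces a relative change of about $r/(\epsilon n)$ per training point.

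The main difficulty is that the features on which a nonlinear model relies depend on the distribution. The offsets $u_j$ resolve it. They make $\varphi(G)$ independent of the locations, so that the gradient of every model at $\varphi(G)$ is independent of them too. Appendices B and C give the proofs.

## 6 CONCLUSION

We determined, up to logarithmic factors, the worst-case trade-off among accuracy, model size, and average sensitivity of predictions. Our hard class has a number of features exponential in $d$, and dense models with a parameter for every feature lie outside the range of Theorem 5.1. It remains open whether a polynomial price in size is necessary for a class whose inputs have length polynomial in $d$. It would also be interesting to attain Theorem 4.1 efficiently, given an oracle for empirical risk minimization.

## A ANALYSIS OF STABLEVOTE

### A.1 SPARSIFICATION

Fix a test point $x$. For a finitely supported distribution $\nu$ on $\mathcal H$, write $F_\nu=\mathbf E_{h\sim\nu}h(x)$ and $\widehat F_\nu=\widehat F_\nu(x)$.

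**Lemma A.1.** *We have $\mathbf E\widehat F_\nu=F_\nu$ and $\mathbf E|\widehat F_\nu-F_\nu|\le\sqrt{2/t}$. If $|\nu(h)-\nu'(h)|\le\Delta\min\{\nu(h),\nu'(h)\}$ for all $h$, then, with shared random bits,*

$$\mathbf E|\widehat F_\nu-\widehat F_{\nu'}|\le2|F_\nu-F_{\nu'}|+10\Delta/\sqrt t .$$

*Proof.* The rescaled points form a unit-rate Poisson process. Their owners are independent samples from $\nu$, independent of the times. Given $T_{t+1}$, the earlier times are ordered uniform samples, so up to order $w_1,\dots,w_t$ are independent standard exponential variables. Consequently $W=\sum_kw_k$ is independent of $w/W$, and

$$\mathbf E\frac1W=\frac1{t-1},\qquad \mathbf E\frac{\|w\|_2^2}{W^2}=\frac2{t+1}.$$

The first two claims follow by conditioning on the times.

For the last claim, let $\nu_s=(1-s)\nu+s\nu'$. The weight of a point at time $T$ is $(\ln T_{t+1}-\ln T)_+$, which is Lipschitz in $s$. Almost surely, only finitely many points ever have positive weight and no three points tie at any $s$, so $W>0$ throughout. Thus $\widehat F_{\nu_s}$ is absolutely continuous in $s$.

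Fix $s$, and put

$$\delta_k=\frac{\nu'(h_k)-\nu(h_k)}{\nu_s(h_k)},\qquad \bar h_k=h_k(x)-F_{\nu_s},\qquad R=\frac1W\sum_{k\le t}w_k\bar h_k.$$

Almost surely there are no ties at this $s$, and

$$\frac{\mathrm d}{\mathrm ds}\widehat F_{\nu_s}=\frac1W\sum_{k\le t}(\delta_k-\delta_{t+1})(\bar h_k-R).$$

We have $|\delta_k|\le\Delta$ and $\mathbf E[\delta_k\bar h_k]=F_{\nu'}-F_\nu$. Conditionally on the times, second moment bounds give

$$\mathbf E\Big|\sum_{k\le t}\delta_k\bar h_k\Big|\le t|F_{\nu'}-F_\nu|+\Delta\sqrt t,\qquad \mathbf E\Big|\delta_{t+1}\sum_{k\le t}\bar h_k\Big|\le\Delta\sqrt t,\qquad \mathbf E|R|\le\frac{\|w\|_2}W.$$

The expected absolute derivative is therefore at most

$$\frac{t|F_{\nu'}-F_\nu|+2\Delta\sqrt t+2t\Delta\sqrt{2/(t+1)}}{t-1}\le2|F_{\nu'}-F_\nu|+\frac{10\Delta}{\sqrt t}.$$

Integrating over $s$ proves the claim. $\square$

We also use the bagging inequality.

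**Lemma A.2** (Soloff et al., 2024b, Theorem 6)**.** *Let $\mathcal B$ be a uniform $m$-subset of $[n]$, where $m<n$, and let $g(\mathcal B)\in[-1,1]$. Then*

$$\frac1n\sum_{i=1}^n\big(\mathbf E\,g-\mathbf E[g\mid i\notin\mathcal B]\big)^2\le\frac m{(n-m)(n-1)}.$$

### A.2 FINITE CLASSES

*Proof of Theorem 4.1.* **Size.** By Sauer's lemma for halfspaces in $\mathbb R^t$, the $t$-votes induce at most $2^{dt}(ek/(t+1))^{t+1}$ labelings of $k\ge t+1$ points. This is less than $2^k$ for $k\ge5d(t+1)$. Hence the size is at most $8td$.

**Accuracy.** By Lemma A.1 and the choice of $U$, the output has mean $F_{\nu_{\mathcal L}}$ at every $x$. Its expected error thus equals that of $h\sim\gamma_{\mathcal B}$ with $\mathcal B\sim\mathcal D^m$. The distribution $\gamma_{\mathcal B}$ maximizes the expected score plus $1/\lambda$ times the entropy. Its expected error on $\mathcal B$ is therefore within $\ln|\mathcal H|/(\lambda m)\le\epsilon/2$ of the minimum. By Hoeffding's maximal inequality, true error exceeds error on $\mathcal B$ by at most $\sqrt{\ln|\mathcal H|/(2m)}\le\epsilon/2$ in expectation.

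**Average sensitivity.** Note that $n\ge2m$ and $\lambda\le1/2$. Put $\nu=\nu_{\mathcal L}$ and $\nu'=\nu_{\mathcal L^{(i)}}$. Then

$$\nu=\Big(1-\frac mn\Big)\nu'+\frac mn\,\mathbf E[\gamma_{\mathcal B}\mid i\in\mathcal B].$$

A uniform bag containing $i$ arises from a uniform bag avoiding $i$ by replacing one random point. This changes each $\gamma_{\mathcal B}(h)$ by a factor in $[e^{-2\lambda},e^{2\lambda}]$. Hence $|\nu-\nu'|\le4\lambda(m/n)\nu'$ and $\nu\ge\nu'/2$, so Lemma A.1 applies with $\Delta=16d/(\epsilon n)$.

By Lemma A.2, the average of $|F_\nu-F_{\nu'}|$ over $i$ is at most $2\sqrt m/n=O(\sqrt d/(\epsilon n))$. Finally, the two outputs disagree at $x$ with probability $\frac12\mathbf E|\widehat F_\nu-\widehat F_{\nu'}|$. $\square$

### A.3 CLASSES OF BOUNDED VC DIMENSION

*Proof of Theorem 4.2.* As in Dagan & Feldman (2020), we discretize $\mathcal H$ using a small subsample. Take $k=\Theta(\tilde d/\epsilon)$ and $m=\Theta(\tilde d/\epsilon^2)$, with sufficiently large constants. For a collection $J$ of $k$ points, let $\mathcal H_J$ contain one fixed representative of each labeling of $J$ by $\mathcal H$. Sauer's lemma gives $\log_2|\mathcal H_J|\le d'$ for some $d'=O(\tilde d)$. Set $\lambda=2d'/(\epsilon m)\le1/2$.

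Draw a uniform set $I$ of $2k$ training indices. Let $\nu_{\mathcal L,I}$ be the exponential mechanism on $\mathcal H_J$ with scores $s(h,\mathcal B)$ and parameter $\lambda$, averaged over all $k$-subsets $J\subset I$ and all bags $\mathcal B$. Output SPARSEVOTE($\nu_{\mathcal L,I},t$). Counting labelings as above, now with Sauer's lemma for each voter, gives size $O(td\log t)$.

For accuracy, we use the standard net and uniform convergence theorems (Shalev-Shwartz & Ben-David, 2014). With probability at least $1-\epsilon/8$, any two members of $\mathcal H$ that agree on $J$ are within distance $\epsilon/8$. Also, the expected maximum deviation between true error and error on $\mathcal B$ is at most $\epsilon/8$. The losses from discretization, sampling, and the exponential mechanism are thus at most $\epsilon/4$, $\epsilon/4$, and $\epsilon/2$.

For sensitivity, let $i$ be uniform. Set $I'=I$ if $i\notin I$. Otherwise, obtain $I'$ by replacing $i$ with a uniform $j\notin I$. Then $I'$ has the correct distribution for the run on $\mathcal L^{(i)}$. We pass between the two runs in two steps.

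First change $(\mathcal L,I)$ to $(\mathcal L,I')$. This matters only when $i\in I$, which has probability $2k/n$. In that case $(I,i)$ and $(I',j)$ have the same law, and $I\setminus\{i\}=I'\setminus\{j\}$. Two applications of Lemma A.2 bound the expected change of $F$ by $O(1/\sqrt k)$. By the second claim of Lemma A.1, this step costs $O((k/n)(k^{-1/2}+t^{-1/2}))$.

Next change $(\mathcal L,I')$ to $(\mathcal L^{(i)},I')$. For any fixed discretization points, the sensitivity argument of Section A.2 applies with $d'$ in place of $d$. The law of $(i,I')$ has density at most $n/(n-2k)\le2$ relative to an independent uniform pair, so this step costs at most twice that bound. Adding the two costs proves the theorem. $\square$

## B PROOF OF THEOREM 5.1

Let $\mathcal F$ be the output family of $A$, with VC dimension at most $M$. Draw $\mathcal D$ as in Section 5.1, then $\mathcal L\sim\mathcal D^n$, and let $\hat f=A(\mathcal L)$. It suffices to bound $\mathbf E\,\mathrm{sens}_{\mathcal D}(A)$ from below. Section B.1 holds for all $q$ and $N$.

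### B.1 TOOLS

A centered variable $\xi$ is *$\sigma$-subgaussian* if $\mathbf E\,e^{s\xi}\le e^{s^2\sigma^2/2}$ for all $s$.

**Lemma B.1.** *Let $P$ be a distribution on $\mathcal X$ and let $\delta\in(0,1]$.*

*(i) Every subset of $\mathcal F$ that is $\delta$-separated in $d_P$ has at most $\exp(O(M\log(2/\delta)))$ elements.*

*(ii) Suppose that vectors $z(f)$ satisfy $\|z(f)-z(f')\|_2\le\kappa\sqrt{d_P(f,f')}$, and that $\xi$ has independent $\sigma$-subgaussian coordinates. Then*

$$\mathbf E\sup_{f,f'\in\mathcal F:\ d_P(f,f')\le\delta}|\langle\xi,z(f)-z(f')\rangle|=O\big(\kappa\sigma\sqrt{M\delta\log(2/\delta)}\big).$$

*(iii) Let $\omega_1,\dots,\omega_N$ be i.i.d. Suppose that $R_f(\omega)\in[-1,1]$ and $|R_f(\omega)-R_{f'}(\omega)|\le2\sqrt{d_{P_\omega}(f,f')}$ for some distributions $P_\omega$. Then*

$$\mathbf E\sup_{f\in\mathcal F}\Big|\frac1N\sum_iR_f(\omega_i)-\mathbf E R_f\Big|=O(\sqrt{M/N}).$$

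*Proof.* Part (i) is the packing bound for VC classes (Haussler, 1995). Part (ii) follows by inserting (i) in Dudley's entropy integral (van der Vaart & Wellner, 1996, Corollary 2.2.8). For (iii), symmetrize and apply (ii) with $\delta=1$, $P=\frac1N\sum_iP_{\omega_i}$, and $z(f)=(R_f(\omega_i)/N)_i$. One fixed reference classifier contributes a further $O(1/\sqrt N)$. $\square$

Define the mean prediction and its gradient by

$$\Phi(f,\varphi)=\mathbf E_{x\sim P_\varphi}f(x),\qquad\alpha(f,\varphi)=\nabla_\varphi\Phi(f,\varphi)\in\mathbb R^p.$$

Write $d_\varphi=d_{P_\varphi}$, so that $d_{\mathcal D}=\frac1N\sum_id_{\varphi^i}$.

**Lemma B.2.** *We have $\|\alpha(f,\varphi)\|_2\le1$. For every $\tau\ge1$,*

$$\|\alpha(f,\varphi)-\alpha(f',\varphi)\|_2\le\min\Big\{2\sqrt{d_\varphi(f,f')},\ 2\tau d_\varphi(f,f')+4e^{-\tau^2/2}\Big\}.$$

*Proof.* Differentiating $P_\varphi$ gives $\alpha_j=\mathbf E[f\xi_j]$ with $\xi_j=x_j\cos\varphi_j/(2+x_j\sin\varphi_j)$. These variables are independent, centered, and bounded by $1$. For a unit vector $v$, the variable $Z=\langle v,\xi\rangle$ thus satisfies $\mathbf EZ^2\le1$ and $\Pr[|Z|>z]\le2e^{-z^2/2}$. Cauchy–Schwarz gives the first two bounds. The last follows from $\mathbf E[(f-f')Z]\le2\tau d_\varphi(f,f')+2\mathbf E(|Z|-\tau)_+$. $\square$

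Let $\mathcal E=(\theta,a,u,G_1,\dots,G_N)$ and $b_i=12g_i/(1+12\mu_ig_i)$. Given $\mathcal E$, the $b_i$ are independent, centered, and bounded by $12$. The distance $d_{\mathcal D}$ depends only on $(a,u,G_1,\dots,G_N)$. From now on, $\nabla$ and $\operatorname{div}$ are taken in $\theta$.

**Lemma B.3.** *(i) Let $\Psi$ be a Lipschitz vector field on $\Theta$ determined by $(a,u,G_1,\dots,G_N,\hat f)$. Whenever both sides are integrable,*

$$-\mathbf E\operatorname{div}\Psi(\theta)=\mathbf E\sum_ib_i\langle\nabla\mu_i,\Psi(\theta)\rangle.$$

*(ii) Let $\psi_1,\dots,\psi_N$ be real functions on all classifiers, determined by $\mathcal E$ and $\kappa$-Lipschitz for $d_{\mathcal D}$. Then*

$$\mathbf E\sum_ib_i\psi_i(\hat f)\le6\kappa n\,\mathbf E\,\mathrm{sens}_{\mathcal D}(A).$$

*Proof.* Given $a,u$, all $G_i$ and $g_i$, and $\hat f$, the density of $\theta$ is proportional to $\prod_i(1+12\mu_i(\theta)g_i)$. Its logarithmic gradient is $\sum_ib_i\nabla\mu_i$. Integration by parts on the torus gives (i).

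For (ii), condition on $\mathcal E$ and let $J_i(g)=\mathbf E[\psi_i(\hat f)\mid g]$, a polynomial in $g$. Write $\partial_i=\partial/\partial g_i$. Since the density of $g_i$ is at least $1/2$,

$$\mathbf E[b_iJ_i]=\mathbf E\int_{-1/2}^{1/2}12g_iJ_i\,\mathrm dg_i=\mathbf E\int_{-1/2}^{1/2}6\big(\tfrac14-g_i^2\big)\partial_iJ_i\,\mathrm dg_i\le3\,\mathbf E|\partial_iJ_i|.$$

Let $I_k$ be the mixture component that generates the $k$th training point. Differentiating the likelihood gives

$$\partial_iJ_i=\sum_{k=1}^n\mathbf E\left[\frac{\mathbf 1[I_k=i]\,y_k}{1+g_iy_k}\,\psi_i(A(\mathcal L))\ \Big|\ g\right].$$

The fraction is centered, bounded by $2$, and independent of $\mathcal L^{(k)}$. We may therefore subtract $\mathbf E_A\psi_i(A(\mathcal L^{(k)}))$ from $\psi_i(A(\mathcal L))$. The Lipschitz property then yields

$$|\partial_iJ_i|\le2\kappa\sum_k\mathbf E\big[\mathbf 1[I_k=i]\,d_{\mathrm{EM}}(A(\mathcal L),A(\mathcal L^{(k)}))\mid g\big].$$

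Summing over $i$ proves (ii). $\square$

Let $G$ be a fresh field, independent of everything above. Define

$$c_{\mathcal D}(f)=1-2\,\mathrm{err}_{\mathcal D}(f)=\frac1N\sum_ig_i\Phi(f,\varphi^i),$$

$$c(f)=\eta\,\mathbf E_G[\ell(G(\theta))\Phi(f,\varphi(G))],\qquad X(f,\varphi)=\sum_j\alpha_j(f,\varphi)\rho_j^q.$$

For fixed $f$, the mean of $c_{\mathcal D}(f)$ given $(\theta,a,u)$ is $c(f)$.

**Lemma B.4.** *We have $c(f)=\frac\eta2\mathbf E_G[e^{-G(\theta)^2/2}X(f,\varphi(G))]$. Moreover, $\mathbf E\,c_{\mathcal D}(\hat f)\ge\eta/80$.*

*Proof.* Put $Y=G(\theta)$. Since $\mathrm{Cov}(Y,G(a_j))=\rho_j^q$, Gaussian integration by parts gives

$$\mathbf E[Ye^{-Y^2/2}\Phi]=-\mathbf E[Ye^{-Y^2/2}\Phi]+\mathbf E[e^{-Y^2/2}X].$$

This is the identity. For the stump $x_j$, it evaluates to

$$c(x_j)=\frac\eta4\rho_j^q\cos(u_j)\,\mathbf E\big[e^{-Y^2/2}\cos G(a_j)\big]=\frac{\eta}{4\sqrt2}\,\rho_j^q\cos(u_j)\,e^{-1/2+\rho_j^{2q}/4}.$$

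With probability $(\pi\sqrt q)^{-r}/3$, every coordinate of $a_j$ is within $1/\sqrt q$ of that of $\theta$ and $\cos u_j\ge1/2$. In that case $\rho_j^q\ge(1-\frac1{2q})^q\ge\frac12$, so $c(x_j)\ge0.026\eta$. As $p\ge16(\pi\sqrt q)^r$, such a $j$ exists with probability at least $1-e^{-16/3}>0.99$.

Since $\mathcal H_d$ is closed under negation, $\max_hc(h)\ge0$ always. Hence $\mathbf E\max_hc_{\mathcal D}(h)\ge\mathbf E\max_hc(h)\ge\eta/40$. An $\epsilon$-accurate algorithm loses at most $2\epsilon=\eta/80$. $\square$

### B.2 SMALL MODELS RELY ON FEW FEATURES

Now let $M=td$. By increasing $t$ and $d_0$ and decreasing the constant in the theorem, we may assume that $t$ exceeds a large absolute constant. Let $q$ be the least odd integer that is at least $2+2\log_2t$, and let $N=\lceil t^3d/\epsilon^2\rceil$. The notation $\tilde O$ hides only absolute constants and powers of $\log t$. Note that $d/r=O(\log\log t)$, and so $r\ge t/\tilde O(1)$.

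We measure the reliance of $f$ on features correlated with the label by

$$\beta_j(f,\varphi)=\alpha_j(f,\varphi)\big(|\rho_j|-\tfrac14\big)_+,\qquad V(f,\varphi)=\|\beta(f,\varphi)\|_2\le1 .$$

**Lemma B.5.** *There is a number $K=O(\sqrt{t(d/r)\log t})$ such that*

$$\mathbf E\sup_{f\in\mathcal F}\big(|X(f,\varphi(G))|-K\,V(f,\varphi(G))\big)\le\tilde O(t^{-1/2}).$$

*Proof.* Because $u$ is uniform, $\varphi=\varphi(G)$ is independent of $(a,\theta)$. Condition on $\varphi$ and $\theta$. All vectors $\alpha(f,\varphi)$ are now fixed, while the $\rho_j$ are still independent, symmetric, and $r^{-1/2}$-subgaussian. The same holds for the $\rho_j^q$.

Let $\mathcal F_1$ be a maximal $t^{-2}$-separated subset of $\mathcal F$ for $d_\varphi$. By Lemma B.1(i), $|\mathcal F_1|\le e^\Lambda$ for some $\Lambda=\Theta(td\log t)$. Set $k=\lceil32\Lambda/r\rceil$ and $K=4\sqrt k$.

Replacing $f$ by its nearest member of $\mathcal F_1$ changes $KV$ by at most $2K/t$, by Lemma B.2. By Lemma B.1(ii), the expected supremum of the change in $X$ is $O(\sqrt{d\log t/(rt)})$. Both are $\tilde O(t^{-1/2})$, so it suffices to treat $\mathcal F_1$.

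For a member of $\mathcal F_1$ with gradient $\alpha$, call $j$ *special* if $|\alpha_j|>t^{-2}$ and $|\rho_j|>1/2$. At most $t^4$ indices satisfy the first condition, and each satisfies the second with probability at most $2e^{-r/8}$. The probability of $k$ or more special indices is thus at most

$$(2t^4e^{-r/8})^k\le e^{-rk/16}\le e^{-2\Lambda}.$$

Except with probability $e^{-\Lambda}$, every member of $\mathcal F_1$ has fewer than $k$ special indices. By Cauchy–Schwarz, these then contribute at most $4\sqrt k\,V=KV$ to $|X|$. On the exceptional event, they contribute at most $t^2\|\alpha\|_2^2\le t^2$, which is negligible in expectation.

It remains to bound $\sum_jZ_j$, where $Z_j=\alpha_j\rho_j^q\,\mathbf 1[j\text{ is not special}]$. These variables are independent and symmetric. Since $2^{-(q-2)}\le t^{-2}$, they satisfy $|Z_j|\le t^{-2}\rho_j^2$. Put $s=rt^2/4$. Using $\cosh z\le1+z^2e^{|z|}$ and $q\ge7$, we get

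$$\mathbf E\,e^{\pm sZ_j}\le1+s^2\alpha_j^2\,\mathbf E\big[\rho_j^{14}e^{r\rho_j^2/4}\big]\le1+O(\alpha_j^2t^4/r^5).$$

Hence $\mathbf E\exp(\pm s\sum_jZ_j)\le2$ for large $t$. The expected maximum of $|\sum_jZ_j|$ over $\mathcal F_1$ is therefore at most $(\Lambda+\ln4)/s=\tilde O(1/t)$. $\square$

### B.3 AVERAGE SENSITIVITY

Let $Q(\beta)=(\beta_j^2/\|\beta\|_2)_j$, with $Q(0)=0$. Its entries are nonnegative and sum to $\|\beta\|_2$. Its derivative in a direction $e$ has entries $2\beta_je_j/\|\beta\|_2-\beta_j^2\langle\beta,e\rangle/\|\beta\|_2^3$. Therefore

$$\|Q(\beta)-Q(\beta')\|_1\le3\|\beta-\beta'\|_2.\tag{3}$$

Define the averages over mixture components

$$\bar Q(f)=\frac1N\sum_{l=1}^NQ(\beta(f,\varphi^l)),\qquad\bar V(f)=\|\bar Q(f)\|_1=\frac1N\sum_{l=1}^NV(f,\varphi^l).$$

Put $\tau=\ln t$ and $\sigma=\eta\sqrt q$, and define

$$v_j=\rho_j\cdot\big(\sin(a_{jk}-\theta_k)\big)_{k\le r},\qquad z_{ij}=\langle\nabla\mu_i,v_j\rangle,$$

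$$\psi_i(f)=\sum_j\bar Q_j(f)\,z_{ij}\,\mathbf 1[|z_{ij}|\le\tau\sigma].$$

Finally, let $\mathcal F_0$ be a maximal $t^{-6}$-separated subset of $\mathcal F$ for $d_{\mathcal D}$, and let $\hat f_0$ be its nearest member to $\hat f$. We choose them by fixed rules that use only $d_{\mathcal D}$ and, for $\hat f_0$, the output $\hat f$.

**Claim B.6.** $\mathbf E\,\bar V(\hat f_0)\ge1/(100K)$.

**Claim B.7.** $\mathbf E\sum_ib_i\psi_i(\hat f_0)\ge\frac r{32}\,\mathbf E\,\bar V(\hat f_0)-4$.

We first derive the theorem from these claims.

*Proof of Theorem 5.1.* We have $r/K\ge d/\tilde O(\sqrt t)$, which is large because $t\le d$. The claims thus give

$$\mathbf E\sum_ib_i\psi_i(\hat f_0)\ge\frac r{4000K}.$$

For distinct $f,f'\in\mathcal F_0$, inequality (3) and Lemma B.2 give

$$|\psi_i(f)-\psi_i(f')|\le3\tau\sigma\big(2\tau d_{\mathcal D}(f,f')+4e^{-\tau^2/2}\big)\le\kappa\,d_{\mathcal D}(f,f'),\qquad\kappa=9\tau^2\sigma.$$

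The last step uses $d_{\mathcal D}(f,f')\ge t^{-6}\ge4e^{-\tau^2/2}$. Extend $\psi_i$ from $\mathcal F_0$ to all classifiers by McShane's formula

$$\tilde\psi_i(f)=\min_{f'\in\mathcal F_0}\big(\psi_i(f')+\kappa\,d_{\mathcal D}(f,f')\big).$$

This function is $\kappa$-Lipschitz, is determined by $\mathcal E$, and agrees with $\psi_i$ on $\mathcal F_0$.

Condition on $\mathcal E$ and apply Lemma B.1(ii) to $\xi=b$ and $z(f)=(\tilde\psi_i(f))_i$. Since $d_{\mathcal D}(\hat f,\hat f_0)\le t^{-6}$, we obtain

$$\mathbf E\Big|\sum_ib_i\big(\tilde\psi_i(\hat f)-\tilde\psi_i(\hat f_0)\big)\Big|=O\big(\kappa\sqrt N\sqrt{td\cdot t^{-6}\log t}\big)=\tilde O(d/t).$$

For large $t$ this is negligible compared with $r/K$. By Lemma B.3(ii),

$$\frac r{5000K}\le\mathbf E\sum_ib_i\tilde\psi_i(\hat f)\le6\kappa n\,\mathbf E\,\mathrm{sens}_{\mathcal D}(A).$$

Substituting $\kappa=O(\epsilon\log^{5/2}t)$ and the bounds on $K$ and $d/r$ gives

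$$\mathbf E\,\mathrm{sens}_{\mathcal D}(A)=\Omega\left(\frac d{\epsilon n\sqrt t\,\log^3t\,(\log\log t)^{3/2}}\right),$$

which implies the theorem. $\square$

*Proof of Claim B.6.* Given $(\theta,a,u)$, the pairs $(G_i,g_i)$ are i.i.d., and $\sqrt{M/N}\le\epsilon/t$. Lemma B.1(iii), applied to $g\,\Phi(f,\varphi(G))$, gives

$$\mathbf E\sup_{f\in\mathcal F}|c_{\mathcal D}(f)-c(f)|=O(\epsilon/t).$$

By Lemma B.4, $\mathbf E\,c(\hat f)\ge\eta/100$, and hence $\mathbf E|X(\hat f,\varphi(G))|\ge1/50$. Lemma B.5 now yields $\mathbf E\,V(\hat f,\varphi(G))\ge1/(60K)$.

By Lemma B.2, we may also apply Lemma B.1(iii) to $V(f,\varphi(G))$. This gives $\mathbf E\,\bar V(\hat f)\ge1/(60K)-O(1/t)$. Lemma B.2 also gives $|\bar V(\hat f)-\bar V(\hat f_0)|\le2t^{-3}$. The claim follows because $K=\tilde O(\sqrt t)$. $\square$

*Proof of Claim B.7.* Consider $\Psi=\sum_j\bar Q_j(\hat f_0)\,v_j$ as a function of $\theta$, with $\hat f_0$, $a$, $u$, and the fields held fixed. The gradients $\alpha(\hat f_0,\varphi^l)$ are then constant.

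Since $|\partial\rho_j/\partial\theta_k|\le1/r$, inequality (3) gives $\|\partial\bar Q/\partial\theta_k\|_1\le3/r$ almost everywhere. The entries of $v_j$ are bounded by $1$. Moreover,

$$\operatorname{div}v_j=\frac1r\sum_k\sin^2(a_{jk}-\theta_k)-r\rho_j^2\le1-\frac r{16}\qquad\text{whenever }\bar Q_j\ne0.$$

Thus $-\operatorname{div}\Psi\ge(r/16-1)\bar V(\hat f_0)-3$. By Lemma B.3(i),

$$\mathbf E\sum_{i,j}b_i\,\bar Q_j(\hat f_0)\,z_{ij}\ge\Big(\frac r{16}-1\Big)\mathbf E\,\bar V(\hat f_0)-3.\tag{4}$$

It remains to bound the terms omitted from $\psi_i$. Let

$$R=\max_j\Big|\sum_ib_iz_{ij}\,\mathbf 1[|z_{ij}|>\tau\sigma]\Big|.$$

Given $(\theta,a,u)$, the summands for each $j$ are independent and centered. Since $\|v_j\|_2^2\le r$ and $\nabla G_i(\theta)\sim\mathcal N(0,(q/r)I)$, we have $|z_{ij}|\le\sigma|Z|$ for a standard normal variable $Z$.

Put $\lambda=256d/r$. For large $t$ we have $12\lambda\sigma\le\tau/4$. Using $e^z\le1+z+z^2e^{|z|}$, the moment generating function of one summand at $\pm\lambda$ is at most

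$$1+(12\lambda\sigma)^2\,\mathbf E\big[Z^2e^{Z^2/4}\,\mathbf 1[|Z|>\tau]\big]\le1+O\big(\lambda^2\sigma^2e^{-\tau^2/8}\big).$$

We have $N\lambda^2\sigma^2=\tilde O(t^3d)$, and $e^{-\tau^2/8}$ decays faster than every power of $t$. The product of the $N$ factors is therefore at most $e^d$. It follows that $\mathbf E\,e^{\lambda R}\le2pe^d\le e^{2d}$, and

$$\mathbf E(R-r/64)_+\le e^{2d-4d}/\lambda\le1.$$

The omitted terms contribute at most $\mathbf E[\bar V(\hat f_0)R]\le\frac r{64}\mathbf E\,\bar V(\hat f_0)+1$ to the left side of (4). Subtracting them proves the claim. $\square$

## C PROOF OF THEOREM 5.2

*Proof.* Use the distribution of Section 5.1 with $q=1$ and $N=\lceil CM/\epsilon^2\rceil$, where $C$ is a large constant. Then $r=\Theta(d)$. Write $Y_l=G_l(\theta)$. Lemma B.4, together with Lemma B.1(iii) applied to $(g_l-\mu_l)\Phi(f,\varphi^l)$, gives

$$\mathbf E\,\frac1N\sum_l\ell(Y_l)\,\Phi(\hat f,\varphi^l)\ge\frac1{100}.$$

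Consider the vector field

$$\Psi=\frac1N\sum_l\Phi(\hat f,\varphi^l)\,e^{-Y_l^2/2}\,\nabla G_l .$$

For $q=1$, the Laplacian of $G_l$ is $-G_l$. Also $\mathbf E\big|\|\nabla G_l\|_2^2-1\big|\le\sqrt{2/r}$. For large $d$, it follows that

$$-\mathbf E\operatorname{div}\Psi=\mathbf E\,\frac1N\sum_l\Phi(\hat f,\varphi^l)\,\ell(Y_l)\big(1+\|\nabla G_l\|_2^2\big)\ge\frac1{60}.$$

Put $\Xi_{il}=\langle\nabla G_i,\nabla G_l\rangle$. By Lemma B.3(i),

$$\frac\eta N\,\mathbf E\sum_{i,l}b_i\,\ell'(Y_i)\,e^{-Y_l^2/2}\,\Xi_{il}\,\Phi(\hat f,\varphi^l)\ge\frac1{60}.$$

The terms with $i=l$ contribute at most $12\eta$. For $i\ne l$, we have $\mathbf E\,\Xi_{il}^2=1/r$, and Bernstein's inequality gives $\Pr[|\Xi_{il}|>C'\log N/\sqrt r]\le N^{-4}$ for an absolute constant $C'$. By Cauchy–Schwarz, the terms above this threshold also contribute at most $12\eta$.

If $\epsilon_0$ is small enough, the remaining terms contribute at least $1/120$. They have the form $\mathbf E\sum_ib_i\psi_i(\hat f)$ with $\psi_i$ determined by $\mathcal E$. Since $|\Phi(f,\varphi)-\Phi(f',\varphi)|\le2d_\varphi(f,f')$, each $\psi_i$ is $O(\eta\log N/\sqrt r)$-Lipschitz for $d_{\mathcal D}$. Lemma B.3(ii) now gives

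$$\mathbf E\,\mathrm{sens}_{\mathcal D}(A)=\Omega\left(\frac{\sqrt d}{\epsilon n\log(M/\epsilon)}\right).\qquad\square$$
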